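# A Short Proof for Quantum Set Intersection

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short analysis of the set intersection algorithm of Salman and Baram (2012), which alternates the Grover iterations of two sets $K$ and $M$ in a space of size $N$. Suppose that the sets intersect and that $\varepsilon=(|K|+|M|)/N$ is below an absolute constant. We prove that the number of iterations $T$ prescribed by Salman and Baram finds a common element with probability $1-O(\varepsilon)$. We also prove that $T$ is optimal up to an additive error $O(r/N+\varepsilon\sqrt{r/N})$ in the probability, where $r=|K\cap M|$. The original assertion that $T$ is an exact maximizer is false, as we show by example. The proof uses two block determinants and the triangle inequality, and computes no eigenvector.

**Keywords:** quantum search, set intersection, associative memory, quantum computation

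## 1. Introduction

Grover (1996) showed that a quantum computer can find a marked item among $N$ with $O(\sqrt N)$ queries. The analysis is short because the computation is a rotation of a single plane. Salman and Baram (2012) considered items that must be marked by two separate oracles, and proposed to alternate the two Grover iterations. Their main result (Theorems 1 and 2 of their paper) gives a formula for the best number of iterations, and states that the success probability is close to 1 when both marked sets are small.

With two oracles the computation is a rotation of a four-dimensional space. The existing analyses (Salman and Baram, 2012; Tulsi, 2012) multiply out its matrix, diagonalize it, and approximate the resulting expressions. We replace this calculation by a geometric observation. For small sets, the iteration turns one plane slowly and the orthogonal plane by almost $\pi$. It barely moves the initial state and the target state, so both must lie close to the slow plane. A quarter turn of that plane then carries one close to the other.

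One part of the original statement needs correction. The prescribed $T$ need not maximize the success probability exactly, and a maximizer over all times need not exist (Section 5.1). We keep the hypothesis of small sets and the exact formula for $T$, and we bound the distance from optimality in both value and position.

We first recall the two standard tools that the proof uses.

### 1.1 Grover's Iteration

Let $N=2^n$, and let $|s\rangle=H^{\otimes n}|0\rangle$ be the uniform superposition of the $N$ basis states. The phase oracle $I_X$ of a set $X$ negates the basis states in $X$ and fixes the others. Grover's iteration for $X$ is

$$Q_X=DI_X,\qquad D=2|s\rangle\langle s|-I .$$

Since $D$ is unitary and fixes $|s\rangle$,

$$\|Q_Xs-s\|=\|I_Xs-s\|=2\sqrt{|X|/N},\qquad \langle s,Q_Xs\rangle=1-2|X|/N. \tag{1}$$

### 1.2 Rotations in Four Dimensions

A real orthogonal $4\times4$ matrix $Q$ of determinant 1 rotates two mutually orthogonal planes by angles $0\le w_1\le w_2\le\pi$ (Horn and Johnson, 2013, Section 2.5). We call these the slow plane and the fast plane, and write $v'$ and $v''$ for the projections of a vector $v$ on them. Computing in each plane separately gives

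$$\det(Q\pm I)=4(1\pm\cos w_1)(1\pm\cos w_2), \tag{2}$$

$$\|(Qv-v)''\|=2\sin(w_2/2)\,\|v''\|. \tag{3}$$

## 2. Quantum Intersection

Let $K$ and $M$ be sets of basis states, with $|K|=k$, $|M|=m$ and $|K\cap M|=r$.

**Algorithm 1** (Salman and Baram, 2012)

*Given:* the oracles $I_K$ and $I_M$, and a number of iterations $t$.

1. Prepare $|s\rangle$.
2. Apply $Q=Q_MQ_K$ a total of $t$ times.
3. Measure in the computational basis.

Let $P(t)$ be the probability that the outcome lies in $K\cap M$. The stopping time of Salman and Baram is

$$T=\lfloor\tau\rfloor,\qquad \tau=\frac{\pi/2-\phi}{w},$$

where

$$\phi=\arctan\sqrt{\frac r{N-r}},\qquad w=\arccos\left(\frac{4km}{N^2}-\frac{4r}N+\Gamma\right),$$

$$\Gamma=\sqrt{1-\frac{8rN^3+8kmN^2-16rkN^2-16rmN^2+32rkmN-16k^2m^2}{N^4}} .$$

We express the hypothesis $k,m\ll N$ as $\varepsilon=(k+m)/N\le\varepsilon_0$, where $\varepsilon_0>0$ is a sufficiently small absolute constant. The constants implied by $O(\cdot)$ are absolute. In particular, they do not depend on $t$.

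**Theorem 1** *Let $r\ge1$ and $\varepsilon\le\varepsilon_0$. There is a number $A=1-O(\varepsilon)$ such that, for all integers $t\ge 0$, we have $P(t)=\alpha(t)^2$ with*

$$\alpha(t)=A\sin(wt+\phi)+O\big(\varepsilon\sqrt{r/N}\big). \tag{4}$$

*Moreover:*

*(a) $\displaystyle\sup_{t\ge0}P(t)-P(T)=O\big(r/N+\varepsilon\sqrt{r/N}\big)$.*

*(b) If $t^\ast$ maximizes $P$ over the integers of the first arch $0\le t\le2\tau$, then $|t^\ast-T|=O(1+\sqrt{\varepsilon T})$. If also $k+m\le\varepsilon_0\sqrt{rN}$, then $t^\ast\in\{T,T+1\}$.*

**Proof** As coordinate vectors, take the normalized uniform superpositions over $K\cap M$, $K\setminus M$, $M\setminus K$ and $\overline{K\cup M}$. Then

$$s=(a,b,c,d)=\frac1{\sqrt N}\left(\sqrt r,\ \sqrt{k-r},\ \sqrt{m-r},\ \sqrt{N-k-m+r}\right),$$

$$I_K=\mathrm{diag}(-1,-1,1,1),\qquad I_M=\mathrm{diag}(-1,1,-1,1),\qquad D=2ss^{\top}-I .$$

If a class is empty, we keep its coordinate and let it stand for the zero vector. These matrices still describe the evolution. The target state is $l=(1,0,0,0)$, and $P(t)=\alpha(t)^2$ with $\alpha(t)=\langle l,Q^ts\rangle$. Note that $a=\sin\phi$ and $\varepsilon=2a^2+b^2+c^2$. The matrix $Q=DI_MDI_K$ is orthogonal of determinant 1, so Section 1.2 applies.

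*The two angles.* We have

$$Q\pm I=D\,(I_MD\pm DI_K)\,I_K .$$

The $(i,j)$ entry of the middle factor is $\big((I_M)_{ii}\pm(I_K)_{jj}\big)D_{ij}$. This factor therefore vanishes outside two $2\times2$ blocks, and on each block it equals $2D$ or $-2D$. Listed as rows by columns, the blocks are

$$\{1,3\}\times\{1,2\}\ \text{ and }\ \{2,4\}\times\{3,4\}\quad\text{for the sign }+,$$

$$\{1,3\}\times\{3,4\}\ \text{ and }\ \{2,4\}\times\{1,2\}\quad\text{for the sign }-.$$

For distinct $i,j,h$, the minor of $D$ with rows $i,j$ and columns $i,h$ is

$$(2s_i^2-1)\,2s_js_h-4s_i^2s_js_h=-2s_js_h .$$

Hence $|\det(Q+I)|=16(2bc)^2$ and $|\det(Q-I)|=16(2ad)^2$. By Equation 2,

$$(1+\cos w_1)(1+\cos w_2)=16b^2c^2,\qquad(1-\cos w_1)(1-\cos w_2)=16a^2d^2. \tag{5}$$

Write $\cos w_1=\chi+\gamma$ and $\cos w_2=\chi-\gamma$, with $\gamma\ge0$. Subtracting the two identities gives

$$\chi=4(b^2c^2-a^2d^2)=4\big((a^2+b^2)(a^2+c^2)-a^2\big)=\frac{4km}{N^2}-\frac{4r}N .$$

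The first identity then gives $\gamma^2=(1+\chi)^2-16(k-r)(m-r)/N^2$, which multiplies out to $\Gamma^2$. Thus $w_1=w$.

Since $w_2\ge w_1$, the first identity also gives $1+\cos w_2\le4bc\le2\varepsilon$. The second then gives $1-\cos w=8a^2(1+O(\varepsilon))$. As $a^2\le\varepsilon$, we conclude that

$$w=4a\,(1+O(\varepsilon)),\qquad 2\sin(w_2/2)\ge1. \tag{6}$$

*Both states are close to the slow plane.* By Equations 3 and 6, every vector satisfies $\|v''\|\le\|(Qv-v)''\|$. For the initial state, Equation 1 gives

$$\|s''\|\le\|Qs-s\|\le\|Q_Ks-s\|+\|Q_Ms-s\|\le4\sqrt\varepsilon .$$

Both oracles negate the target state, so $Q_Kl=Q_Ml=l-2as$ and

$$Ql-l=-2a\,(s+Q_Ms). \tag{7}$$

Therefore

$$\|l''\|\le2a\big(2\|s''\|+\|Q_Ms-s\|\big)\le20a\sqrt\varepsilon .$$

The fast plane thus contributes at most $\|l''\|\,\|s''\|=O(a\varepsilon)$ to the amplitude at any time. The slow plane turns by $w$ in each iteration. Hence, for some $\psi$ and all integers $t$,

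$$\alpha(t)=A\sin(wt+\psi)+\langle l'',Q^ts''\rangle=A\sin(wt+\psi)+O(a\varepsilon), \tag{8}$$

where $A=\|l'\|\,\|s'\|=1-O(\varepsilon)$.

*The phase.* We have $\alpha(0)=a$, while Equations 7 and 1 give $\alpha(-1)=\langle Ql,s\rangle\le-a$. The error in Equation 8 is less than $a$, so $\sin(\psi-w)<0<\sin\psi$, and we may take $0<\psi<w$. At $t=0$, Equation 8 gives $\sin\psi=\sin\phi+O(a\varepsilon)$. Both angles are small, so $\psi=\phi+O(a\varepsilon)$. This proves Equation 4.

*The maximum.* Since $w\tau+\phi=\pi/2$, squaring Equation 4 gives

$$P(t)=A^2-A^2\sin^2\big(w(t-\tau)\big)+O(a\varepsilon). \tag{9}$$

So $P(t)\le A^2+O(a\varepsilon)$ for all $t$, and $P(T)\ge A^2-w^2-O(a\varepsilon)$. This proves (a).

For (b), compare $t^\ast$ with an integer nearest to $\tau$. Equation 9 gives $\sin^2(w(t^\ast-\tau))\le w^2/4+O(a\varepsilon)$. Now $|w(t^\ast-\tau)|\le\pi/2$, and $|\sin x|\ge2|x|/\pi$ in this range. Hence

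$$(t^\ast-\tau)^2\le\pi^2/16+O(\varepsilon/a).$$

The first claim follows because $1/a=O(T)$ by Equation 6. If $\varepsilon/a=(k+m)/\sqrt{rN}$ is small enough, the right side is less than 1, so $t^\ast\in\{T,T+1\}$. ■

The success probability and the running time follow at once.

**Theorem 2** *Let $r\ge1$ and $\varepsilon\le\varepsilon_0$. Then*

$$P(T)=1-O(\varepsilon),\qquad T=\frac\pi8\sqrt{\frac Nr}\,\big(1+O(\varepsilon)\big)+O(1).$$

**Proof** By Equation 9, $P(T)\ge A^2-w^2-O(a\varepsilon)=1-O(\varepsilon)$. The estimate of $T$ follows from Equation 6 and $\phi=O(a)$. ■

This completes the proof of the main result. The remaining sections are not needed for it.

## 3. Application to Associative Memory

In the associative memory of Salman and Baram (2012), $M$ is the set of stored patterns and $K$ is the set of patterns consistent with a query. Their capacity bounds are as follows.

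- With $j$ missing bits, they require $m\le2^{n-j}$. Here $k=2^j$.
- With up to $j$ faulty bits, they require $m\le2^{n-j}/\binom nj$. Here $k\le2^j\binom nj$.

In both cases $km\le N$. For small sets in this range, $T$ is within two iterations of the best time on the first arch.

**Theorem 3** *Let $r\ge1$, $\varepsilon\le\varepsilon_0$ and $km\le rN$. If $t^\ast$ maximizes $P$ over the integers in $[0,2\tau]$, then $|t^\ast-T|\le2$.*

**Proof** The hypothesis gives $bc\le a$, so Equation 5 gives $\sin^2w_2\le2(1+\cos w_2)\le32a^2$. Over two iterations, the fast term in Equation 8 therefore changes by at most $2\sin w_2\,\|l''\|\,\|s''\|=O(a^2\varepsilon)$. Using $\psi=\phi+O(a\varepsilon)$ and Equation 6, we obtain

$$\alpha(t+1)-\alpha(t-1)=2A\sin w\,\Big(\sin\big(w(\tau-t)\big)+O(a\varepsilon)\Big).$$

For $t\in[0,2\tau]$ with $|t-\tau|\ge1$, this difference has the sign of $\tau-t$.

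On $[0,2\tau]$ we have $\alpha\ge-O(a\varepsilon)$, and $P(t^\ast)$ is close to 1, so $\alpha(t^\ast)>0$. If $|t^\ast-\tau|\ge2$, moving two steps toward $\tau$ would increase $\alpha$, and hence $P$. Thus $|t^\ast-\tau|<2$, which gives the claim. ■

## 4. Comparison to Previous Works

The algorithm, the four coordinates and the formula for $T$ are due to Salman and Baram (2012). They compute the matrices of $Q_K$, $Q_M$ and $Q$, and the eigenvalues of $Q$. They then take the amplitude to be $A\sin(wt+\phi)$, without bounding the contribution of the second rotation, and estimate $A$ from the first iteration. Equation 4 justifies their sinusoid and supplies its error term.

The closest other analysis is that of Tulsi (2012), who studied the same operator. He multiplies out its matrix, splits the eigenvalue problem into two $2\times2$ problems, and constructs and normalizes all four eigenvectors. This yields an exact two-frequency formula, which he expands for small sets. In our notation, the error he states for the amplitude is $O(\sqrt\varepsilon)$. Our proof needs neither the product matrix nor its eigenvectors, and the error in Equation 4 is $O(\varepsilon\sqrt{r/N})$ at all times.

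Dong et al. (2026) choose one of the Grover iterations at random in each step, and analyze the averaged operator. This is a different algorithm, and their guarantee assumes $N>(|K\cup M|+r)^2/r$. Mao et al. (2026) obtain an exact search by building an oracle for the intersection from controlled oracles.

The general ideas in our proof are known. Showing that the initial and target states lie near the slowest invariant plane is the strategy used for quantum walk search by Shenvi et al. (2003) and Ambainis et al. (2005). Our use of Equation 3 is an elementary case of the residual bounds of Davis and Kahan (1970). Since $Q$ is the product of the reflections $DI_MD$ and $I_K$, Equation 5 is an instance of the determinant formulas for principal angles (see Miao and Ben-Israel, 1992). Our contribution is to combine these ideas so that no diagonalization has to be carried out.

## 5. Examples

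We show that the correction to the original statement is necessary, and that the error in Theorem 2 has the right order.

### 5.1 Failure of Exact Maximality

Let $K=M$ and $0<r<N/4$. Then $Q$ consists of two ordinary Grover iterations, so $P(t)=\sin^2((4t+1)\phi)$ (Boyer et al., 1998). Equation 5 gives $w=4\phi$, and hence $\tau=\pi/(8\phi)-1/4$.

First, $P(T+1)>P(T)$ whenever the fractional part of $\tau$ exceeds $1/2$. For $N=64$ and $r=1$ we have $T=2$, with $P(2)\approx0.816$ and $P(3)\approx0.997$. Such examples exist with $\varepsilon$ arbitrarily small. Indeed, $\tau$ is a continuous function of $r/N$ that tends to infinity as $r/N\to0$, and the dyadic fractions are dense.

Second, $P$ has no maximum over all $t$. If both $\theta/\pi$ and $\cos\theta$ are rational, then $\cos\theta\in\{0,\pm\frac12,\pm1\}$ (Niven, 1956). Since $\cos2\phi=1-2r/N$ lies strictly between $\frac12$ and $1$, the ratio $\phi/\pi$ is irrational. So $P(t)$ comes arbitrarily close to 1 but never equals 1. This is why Theorem 1(b) is restricted to the first arch.

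### 5.2 The Height of the Peak

From $Q=DI_MDI_K$ we obtain

$$\langle s,Qs\rangle=2\Big(1-\frac{2k}N\Big)\Big(1-\frac{2m}N\Big)-1+2(b^2+c^2)=1-8a^2-2(b^2+c^2)+O(\varepsilon^2).$$

Splitting $s$ between the two planes gives instead

$$\langle s,Qs\rangle=\cos w-(\cos w-\cos w_2)\|s''\|^2=1-8a^2-2\|s''\|^2+O(\varepsilon^2).$$

Hence $\|s''\|^2=b^2+c^2+O(\varepsilon^2)$. Since $\|l''\|^2=O(\varepsilon^2)$,

$$A^2=1-\frac{k+m-2r}N+O(\varepsilon^2).$$

By Equation 9, when $2r\le\min(k,m)$ and $\varepsilon$ is small, the failure probability is at least a constant multiple of $\varepsilon$ at every time.

As an illustration, the leading term is $93.75\%$ for $N=1024$, $m=50$, $k=16$ and $r=1$. Salman and Baram (2012) report $93.62\%$ in their simulation of this case.

## 6. Conclusion

We have analyzed the alternating set intersection algorithm for intersecting sets that are small relative to the search space. Two block determinants give the rotation angles, and the small displacement of the initial and target states places both near the slow plane. This recovers the stopping time of Salman and Baram and a success probability of $1-O(\varepsilon)$. It also replaces exact maximality, which fails, by bounds on the distance from the optimum.

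## References

A. Ambainis, J. Kempe, and A. Rivosh. Coins make quantum walks faster. In *Proceedings of the 16th ACM-SIAM Symposium on Discrete Algorithms*, pages 1099–1108, 2005.

M. Boyer, G. Brassard, P. Høyer, and A. Tapp. Tight bounds on quantum searching. *Fortschritte der Physik*, 46(4–5):493–505, 1998.

C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis*, 7(1):1–46, 1970.

D. Dong, Y. Li, and J. Ma. Random Grover search. arXiv:2606.11759, 2026.

L. K. Grover. A fast quantum mechanical algorithm for database search. In *Proceedings of the 28th ACM Symposium on Theory of Computing*, pages 212–219, 1996.

R. A. Horn and C. R. Johnson. *Matrix Analysis*. Cambridge University Press, second edition, 2013.

S.-A. Mao, L. Zhang, and B. Li. Exact quantum algorithm for searching of multiple sets intersection. arXiv:2609.36908, 2026.

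J. Miao and A. Ben-Israel. On principal angles between subspaces in $\mathbb R^n$. *Linear Algebra and its Applications*, 171:81–98, 1992.

I. Niven. *Irrational Numbers*. Mathematical Association of America, 1956.

T. Salman and Y. Baram. Quantum set intersection and its application to associative memory. *Journal of Machine Learning Research*, 13:3177–3206, 2012.

N. Shenvi, J. Kempe, and K. B. Whaley. Quantum random-walk search algorithm. *Physical Review A*, 67:052307, 2003.

A. Tulsi. Optimal quantum searching to find a common element of two sets. arXiv:1210.4648, 2012.
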